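# On the local minima and the domains of pseudoconvexity of a sum of linear fractional functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cambini and Martein described the maximal domains of pseudoconvexity of a sum of two linear ratios. Their description implies that all local minimum points of such a sum, in the open set where the denominators are positive, have the same value. We determine how far this conclusion extends. It holds for any number of ratios with arbitrary affine numerators, provided that the denominators are linearly independent. In particular, a sum of $n+1$ ratios in $n$ variables has at most one strict local minimum point. With one more ratio the conclusion fails exponentially: for every $n\ge2$ we construct a sum of $n+2$ ratios with at least $3^{(n-1)/3}$ nondegenerate local minimum points, no two of which lie in a common domain of pseudoconvexity. For $k\ge n+2$ ratios and $n\ge2$, the largest number of strict local minimum points is $(2k/n)^{\Theta(n)}$.

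**KeyWords** fractional programming, sum of ratios, pseudoconvexity, local minima.

**2020 Mathematics Subject Classification** 26B25, 90C32, 90C26.

## 1 Introduction

Sums of linear ratios are the natural objective when several rates have to be optimized together; applications and algorithms are surveyed in [10]. Minimizing such a sum over a polytope is NP-hard even for two ratios [8]. One therefore looks for regions on which the sum is pseudoconvex, because there a critical point is a global minimum point. Generalized convexity of sums of ratios is studied in [2, 4], and Cambini and Martein [3] list the maximal domains of pseudoconvexity for two ratios.

Their list is very short. In the open set $H$ where the denominators are positive there are at most two maximal domains. For a nonconstant sum, one of them contains a critical point only when it is the whole of $H$. The critical points then fill a hyperplane section of $H$ on which the sum is minimal [3, Theorems 3.1, 3.3, 4.1 and 4.4]. Thus a single domain and a single value account for all the local minima in $H$.

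For more ratios, many local minima are easy to produce by adding functions of disjoint groups of variables. However, every group increases the difference between the number $k$ of ratios and the number $n$ of variables. This might suggest that there are few local minima when $k-n$ is bounded. We shall see that there is an abrupt transition instead:

- if $k\le n$, there is no strict local minimum point in $H$;
- if $k=n+1$, there is at most one;
- if $k=n+2$, there can be exponentially many.

For instance, in 30 variables a sum of 31 ratios has at most one strict local minimum point. A sum of 32 ratios can have 59049, each requiring its own maximal domain of pseudoconvexity.

The closest uniqueness result we know concerns the function $\sum a_{ij}x_j/x_i$ with $a_{ij}\ge0$, which appears in matrix scaling [6] and is convex in logarithmic variables. Our result permits coefficients of both signs, for which this convexity is lost. We have not found this extension, or the transition above, in the literature. The upper bound that completes the picture is an adaptation of known results on products of powers of linear functions [5, 9, 11, 12].

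Section 2 states the main theorem. Section 3 treats independent denominators, Section 4 contains the construction with $n+2$ ratios, and Section 5 deals with arbitrary $k$. Examples are given in Section 6.

## 2 Statement of the problem

Let $m_i,\ell_i$, $i=1,\dots,k$, be affine functions on $\mathbb R^n$, and let

$$h(x)=\sum_{i=1}^k\frac{m_i(x)}{\ell_i(x)},\qquad x\in H=\{x\in\mathbb R^n:\ \ell_i(x)>0,\ i=1,\dots,k\},\tag{2.1}$$

where $H\neq\emptyset$. A denominator may be constant, so an affine summand counts as one ratio. The denominators are called *independent* if they are linearly independent in the $(n+1)$-dimensional space of affine functions. A critical point is *nondegenerate* if the Hessian matrix is nonsingular there. Unless stated otherwise, local minima are taken in the open set $H$.

Denote by $M(k,n)$ the largest number of strict local minimum points of a function (2.1). Our main result is the following.

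**Theorem 2.1** *i) $M(k,n)=0$ for $k\le n$, and $M(n+1,n)=1$.*

*ii) If $n\ge2$ and $k\ge n+2$, then*

$$\max\left\{3^{(n-1)/3},\ \binom{\lfloor k/2\rfloor}{n}\right\}\le M(k,n)\le\binom{2k-2}{n}.$$

*In this range, $\log M(k,n)$ lies between two positive absolute constants times $n\log(2k/n)$.*

The function $h$ is pseudoconvex on a convex set $S\subseteq H$ if

$$x,y\in S,\quad h(y)<h(x)\ \Longrightarrow\ \nabla h(x)^T(y-x)<0.\tag{2.2}$$

An open convex set with this property will be called a *domain of pseudoconvexity*.

**Remark 2.1** By (2.2), a critical point in a domain of pseudoconvexity is a local minimum point. Conversely, $h$ is convex on a ball around any nondegenerate local minimum point, and by Zorn's lemma this ball lies in a maximal domain.

No domain contains two strict local minimum points $x$ and $y$. Indeed, the maximum of $h$ on the segment $[x,y]$ would be attained at an inner point $w$, with $h(w)>h(x)$ and $\nabla h(w)^T(x-w)=0$, contrary to (2.2).

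We need a way of counting minima that is stable under approximation. A nonempty compact set $K$ is a *well* of a function $F$ if $F$ is defined and continuous on $K$ and

$$\min_K F<\min_{\partial K}F.$$

A small closed ball around a strict local minimum point is a well. A well of $F$ is also a well of every continuous function that is uniformly close enough to $F$ on it.

**Lemma 2.1** *Suppose that $h$ has $N$ pairwise disjoint wells in $H$. Then an arbitrarily small change of $m_1$ gives a function with at least $N$ nondegenerate local minimum points having pairwise different values.*

*Proof* After a translation, $0\in H$. The Charnes–Cooper transformation $y=x/\ell_1(x)$ is then a diffeomorphism of $H$ onto an open set. Write $h(x)=\psi(y)$. Replacing $m_1(x)$ by $m_1(x)-c^Tx$ replaces $\psi(y)$ by $\psi(y)-c^Ty$.

By Sard's theorem, we can choose an arbitrarily small regular value $c$ of $\nabla\psi$. The wells persist, and each of them contains a nondegenerate local minimum point, with coordinates $y_j(c)$. These points depend smoothly on $c$ locally. The gradient with respect to $c$ of the $j$-th minimum value is $-y_j(c)$. Since these gradients are pairwise different, a further small change of $c$ separates the values. □

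## 3 Sum of linear ratios with independent denominators

We identify $x$ with $(x,1)\in\mathbb R^{n+1}$ and regard $m_i,\ell_i$ as linear forms. Formula (2.1) then defines a function $\hat h$ with $\hat h(\lambda x,\lambda)=h(x)$ for $\lambda>0$. The conditions

$$\nabla h(x)=0,\qquad \nabla^2h(x)\ \text{positive semidefinite}\tag{3.1}$$

are invariant under smooth changes of coordinates. Hence they hold for $h$ at $x$ if and only if they hold for $\hat h$ at $(x,1)$.

The next theorem needs no assumption on the numerators.

**Theorem 3.1** *Assume that the denominators are independent. If $x,y\in H$ both satisfy (3.1), then every ratio $m_i/\ell_i$ is constant on the segment $[x,y]$.*

*In particular, all local minimum points of $h$ have the same value, and a strict local minimum point is the only local minimum point.*

*Proof* We first show that the numerators are combinations of the denominators. Let $z=(x,1)$, and let $v\in\mathbb R^{n+1}$ satisfy $\ell_i(v)=0$ for all $i$. The function $\hat h$ is affine in the direction $v$, so $v^T\nabla^2\hat h(z)v=0$. Semidefiniteness gives

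$$0=\nabla^2\hat h(z)v=-\sum_i\frac{m_i(v)}{\ell_i(z)^2}\nabla\ell_i .$$

By independence, $m_i(v)=0$ for all $i$. Hence every $m_i$ is a linear combination of $\ell_1,\dots,\ell_k$.

Rescale each pair $(m_i,\ell_i)$ so that $\ell_i(x)=1$, and set

$$m_i=\sum_j a_{ij}\ell_j,\qquad t_i=\ell_i(y)>0,\qquad b_{ij}=a_{ij}\frac{t_j}{t_i}.$$

The linear map $(\ell_1,\dots,\ell_k)$ is onto $\mathbb R^k$. Therefore the function $\sum_{i,j}a_{ij}p_j/p_i$ satisfies (3.1) at $p=(1,\dots,1)$ and at $p=t$. Use the coordinates $p_i=e^{u_i}$ at the first point and $p_i=t_ie^{u_i}$ at the second. The first-order conditions become

$$\sum_{i,j}a_{ij}(u_j-u_i)=\sum_{i,j}b_{ij}(u_j-u_i)=0\qquad\text{for all }u\in\mathbb R^k.\tag{3.2}$$

The second-order conditions say that the quadratic forms

$$Q_a(u)=\sum_{i,j}a_{ij}(u_i-u_j)^2,\qquad Q_b(u)=\sum_{i,j}b_{ij}(u_i-u_j)^2$$

are positive semidefinite.

For $\tau>0$, put $\gamma_i=1/(t_i^2+\tau^2)$ and $\alpha_i=t_i\gamma_i$. The numbers $\alpha_i$ and $\tau\gamma_i$ are the real and imaginary parts of $1/(t_i-\tau\sqrt{-1})$. Consequently,

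$$(\alpha_i-\alpha_j)^2+\tau^2(\gamma_i-\gamma_j)^2=(t_i-t_j)^2\gamma_i\gamma_j .$$

Moreover, $a_{ij}\pm b_{ij}=a_{ij}(t_i\pm t_j)/t_i$ and $\gamma_j-\gamma_i=(t_i^2-t_j^2)\gamma_i\gamma_j$, so that

$$(a_{ij}+b_{ij})(t_i-t_j)^2\gamma_i\gamma_j=(a_{ij}-b_{ij})(\gamma_j-\gamma_i).$$

Summing over $i,j$ and using (3.2), we obtain

$$Q_a(\alpha)+Q_b(\alpha)+\tau^2Q_a(\gamma)+\tau^2Q_b(\gamma)=0.\tag{3.3}$$

All four terms are nonnegative. Thus $\gamma$ belongs to the kernels of $Q_a$ and $Q_b$ for every $\tau>0$.

The functions $\tau\mapsto1/(\theta^2+\tau^2)$, for distinct $\theta>0$, are linearly independent. Hence, as $\tau$ varies, the vectors $\gamma$ span the space of all $u$ such that $u_i=u_j$ whenever $t_i=t_j$. In particular, the indicator vector of each nonempty set $B=\{j:t_j=\theta\}$ belongs to both kernels. Pairing it with the $i$-th unit vector, for $i\notin B$, gives

$$\sum_{j\in B}a_{ij}+\sum_{j\in B}a_{ji}=0,\qquad \frac{\theta}{t_i}\sum_{j\in B}a_{ij}+\frac{t_i}{\theta}\sum_{j\in B}a_{ji}=0.$$

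Since $t_i\ne\theta$, it follows that $\sum_{j\in B}a_{ij}=0$.

At the point $(1-\lambda)x+\lambda y$, the value $\ell_j=1-\lambda+\lambda t_j$ is the same for all $j$ in a set $B$. Hence $m_i/\ell_i=\sum_{j:\,t_j=t_i}a_{ij}$ at this point, independently of $\lambda\in[0,1]$. □

**Corollary 3.1** *$M(k,n)=0$ for $k\le n$, and $M(n+1,n)=1$.*

*Proof* Suppose that the denominators do not span all affine functions. Then some $v\ne0$ in $\mathbb R^{n+1}$ satisfies $\ell_i(v)=0$ for all $i$. For $x\in H$, the vector $v$ is not a multiple of $(x,1)$, and $\hat h((x,1)+\tau v)$ is affine in $\tau$. So $x$ is not a strict local minimum point.

A strict local minimum therefore requires $k\ge n+1$. When $k=n+1$ it requires independent denominators, and Theorem 3.1 applies. Finally, $\sum_i x_i+\sum_i1/x_i$ is a sum of $n+1$ ratios with one strict local minimum point. □

## 4 Sum of $n+2$ linear ratios

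We shall now show that one linear relation among the denominators allows exponentially many local minima.

The construction starts from the square of a Chebyshev polynomial of high degree. We lower the degree step by step, replacing a power of a polynomial by a new variable that is held in place by a penalty. Simulating arithmetic operations by penalties of very different weights is a familiar device (see, for instance, [7]). Here each new variable must cost exactly one new denominator. We achieve this with penalties of the form $Bz+A/z-C$, the type of function whose minima are described in [3, Theorem 4.4].

We begin with the usual penalty argument, stated for wells.

**Lemma 4.1** *Let $K$ be a well of $F$, let $\xi:K\to\mathbb R$ be continuous, and let*

$$K'=\{(u,z):u\in K,\ |z-\xi(u)|\le\rho\},\qquad \rho>0.$$

*Let $G$ and $\Pi$ be continuous on $K'$. Assume that $G(u,\xi(u))=F(u)$, and that $\Pi\ge0$ vanishes exactly on the graph of $\xi$. Then $K'$ is a well of $G+\lambda\Pi$ for all large $\lambda$.*

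*Proof* Let $\mu=\min_KF$. The minimum of $G+\lambda\Pi$ on $K'$ is at most $\mu$. A point of the graph lying in $\partial K'$ has $u\in\partial K$, so $G>\mu$ there. Hence $\Pi$ is positive on the compact set $\partial K'\cap\{G\le\mu\}$. For large $\lambda$ we therefore have $G+\lambda\Pi>\mu$ on the whole of $\partial K'$. □

Let $U$ be a finite-dimensional space of polynomials in one variable $s$, with $1\in U$. We denote by $\mathcal F(U,d)$ the linear span of the products $fg$, where

$$f\in U+\operatorname{span}\{y_1,\dots,y_d\},\qquad g\in U+\operatorname{span}\{1/y_1,\dots,1/y_d\}.$$

These functions are defined for $s\in\mathbb R$ and $y_1,\dots,y_d>0$. The next lemma exchanges one polynomial for one variable.

**Lemma 4.2** *Suppose that $U$ contains $1,p,\dots,p^r$, where $p$ is a polynomial and $r\ge2$. Let $U'=U+\operatorname{span}\{p^{r+1}\}$. If a function in $\mathcal F(U',d)$ has $N$ pairwise disjoint wells, then so does a function in $\mathcal F(U,d+1)$.*

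*Proof* Write the given function as a finite sum

$$F=\sum_\nu\left(f_\nu+\alpha_\nu p^{r+1}\right)\left(g_\nu+\beta_\nu p^{r+1}\right),$$

where $\alpha_\nu,\beta_\nu\in\mathbb R$ and $f_\nu,g_\nu$ are factors of the two kinds allowed in $\mathcal F(U,d)$. Let $z=y_{d+1}$. For $\eta\ne0$, define

$$R_\eta(s,z)=\frac{z-1-2\sum_{j=1}^r\eta^jp(s)^j}{2\eta^{r+1}}.$$

Take $\eta>0$ so small that $\eta|p|\le1/2$ on all the wells, and put

$$\xi=\frac{1+\eta p}{1-\eta p}.$$

Then $\xi\ge1/3$ on the wells. Summing the geometric series gives

$$R_\eta(s,\xi)=\frac{p^{r+1}}{1-\eta p},\qquad R_{-\eta}(s,1/\xi)=\frac{p^{r+1}}{1+\eta p}.\tag{4.1}$$

The function

$$G=\sum_\nu\bigl(f_\nu+\alpha_\nu R_\eta(s,z)\bigr)\bigl(g_\nu+\beta_\nu R_{-\eta}(s,1/z)\bigr)$$

belongs to $\mathcal F(U,d+1)$. By (4.1), its restriction to $z=\xi$ tends to $F$ uniformly on the wells as $\eta\to0$. Fix $\eta$ so that the $N$ sets are wells of this restriction.

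Since $1,p,p^2\in U$, the function

$$\Pi=\frac{\bigl((1-\eta p)z-(1+\eta p)\bigr)^2}{z}=z(1-\eta p)^2+\frac{(1+\eta p)^2}{z}-2(1-\eta^2p^2)$$

also belongs to $\mathcal F(U,d+1)$. It is nonnegative for $z>0$, and over the wells it vanishes exactly when $z=\xi$. By Lemma 4.1 with $\rho=1/4$, the function $G+\lambda\Pi$ has $N$ pairwise disjoint wells for large $\lambda$. □

Lemma 4.2 cannot remove $s^2$, because its penalty uses a square. This last step is the only one that needs a dependent denominator. Put $U_0=\operatorname{span}\{1,s,s^2\}$.

**Lemma 4.3** *Suppose that a function in $\mathcal F(U_0,d)$ has $N$ pairwise disjoint wells, and let $n=d+2$. Then there are affine functions $m_0,\dots,m_{n+1}$ such that*

$$h(x)=m_0(x)+\sum_{i=1}^n\frac{m_i(x)}{x_i}+\frac{m_{n+1}(x)}{1+x_1}\tag{4.2}$$

*has $N$ pairwise disjoint wells in the open positive orthant.*

*Proof* Write the given function as $\sum_\nu f_\nu g_\nu$. In each $f_\nu$, replace $s^2$ by a new variable $w$. This gives a function $\tilde f_\nu$ which is affine in $(s,w,y)$. By Lemma 4.1, we can fix $\lambda$ so that

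$$G=\sum_\nu\tilde f_\nu g_\nu+\lambda(w-s^2)^2$$

has $N$ pairwise disjoint wells. We shall approximate $G$ uniformly on them.

Consider

$$\varphi(u,v)=v-\frac u3-\frac{35}9+\frac uv+\frac8{u+3}+\frac8{9(3u+1)}
=v+\frac uv-\frac{u^3+15u^2+15u+1}{(u+3)(3u+1)}.$$

The last fraction is a classical Padé approximant of $2\sqrt u$ at $u=1$. From

$$(\sqrt u-1)^6=u^3+15u^2+15u+1-2\sqrt u\,(u+3)(3u+1)$$

we get, for $u,v>0$,

$$\varphi(u,v)=\frac{(v-\sqrt u)^2}{v}-\frac{(\sqrt u-1)^6}{(u+3)(3u+1)}.\tag{4.3}$$

For $\delta>0$, set

$$u=1+\delta s,\qquad v=1+\frac{\delta s}2-\frac{\delta^2w}8.$$

On compact sets, as $\delta\to0$, we have $v-\sqrt u=-\delta^2(w-s^2)/8+O(\delta^3)$ and $\sqrt u-1=O(\delta)$. By (4.3),

$$64\,\delta^{-4}\varphi(u,v)\longrightarrow(w-s^2)^2$$

uniformly on compact sets. In the same sense,

$$\sigma_1=\frac{4s}{u+3}\longrightarrow s,\qquad \sigma_2=\frac{16s^2}{(u+3)(3u+1)}\longrightarrow s^2 .$$

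By partial fractions, $\sigma_1$ and $\sigma_2$ are linear combinations, with constant coefficients, of $1$, $1/(u+3)$ and $1/(3u+1)$.

Let $\tilde g_\nu$ be obtained from $g_\nu$ by replacing $s$ and $s^2$ with $\sigma_1$ and $\sigma_2$. The function

$$h_\delta=\sum_\nu\tilde f_\nu\tilde g_\nu+64\lambda\delta^{-4}\varphi(u,v)$$

is a sum of ratios with affine numerators and with denominators

$$1,\quad 3u+1,\quad v,\quad y_1,\ \dots,\ y_d,\quad u+3.$$

For small $\delta$ these denominators are positive on the wells of $G$, and $h_\delta$ has the same wells.

Finally, make the invertible affine change of variables $x_1=(3u+1)/8$, $x_2=v$, $x_{j+2}=y_j$. Since $u+3=\frac83(1+x_1)$, the function takes the form (4.2). □

We are now able to construct the example. For $j\ge0$, define

$$D_{3j+2}=2\cdot3^j,\qquad D_{3j+3}=3\cdot3^j,\qquad D_{3j+4}=4\cdot3^j.$$

Then $D_n\ge3^{(n-1)/3}$ for every $n\ge2$.

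**Theorem 4.1** *For every $n\ge2$ there is a function (4.2) with at least $D_n$ nondegenerate local minimum points in the open positive orthant, having pairwise different values. Each of these points lies in a maximal domain of pseudoconvexity, and no such domain contains two of them.*

*Proof* Let $T_j$ be the Chebyshev polynomial of degree $j$. It has $j$ distinct real zeros, and $T_{ab}=T_a\circ T_b$.

Suppose that a space $U$ contains $1,T_e,T_{2e}$ or, equivalently, $1,T_e,T_e^2$. We enlarge it three times, each time in the way allowed by Lemma 4.2.

1. Adjoin $T_e^3$. The space now contains $T_{3e}$.
2. Adjoin $T_e^4$. The space now contains $T_{4e}$, and hence $1,T_{2e},T_{2e}^2$.
3. Adjoin $T_{2e}^3$. The space now contains $T_{6e}$.

The resulting space contains $1,T_{3e},T_{6e}$, so the procedure can be repeated with $3e$ in place of $e$. Starting from $U_0$ and $e=1$, we obtain spaces $U_0\subset U_1\subset U_2\subset\cdots$ such that $T_{D_n}\in U_{n-2}$.

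The polynomial $T_{D_n}^2$ belongs to $\mathcal F(U_{n-2},0)$ and has $D_n$ pairwise disjoint wells. Applying Lemma 4.2 $n-2$ times, we obtain a function in $\mathcal F(U_0,n-2)$ with $D_n$ pairwise disjoint wells. Lemmas 4.3 and 2.1 give the required function. The statement about domains follows from Remark 2.1. □

**Remark 4.1** Nondegenerate local minima persist under small changes of all the coefficients. The conclusion of Theorem 4.1 therefore holds on a nonempty open set of sums of $n+2$ ratios. In particular, it holds for some sums in which any $n+1$ of the denominators are independent.

Theorem 3.1 is equally sensitive to constraints: a single linear inequality is enough.

**Corollary 4.1** *For every $n\ge3$ there are a sum of $n+1$ linear ratios in $n$ variables, with independent denominators, and a closed half-space $P$, such that the sum has at least $D_{n-1}$ strict local minimum points on $H\cap P$.*

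*Proof* Take the function of Theorem 4.1 in $n-1$ variables. Replace the denominator $1+x_1$ by a new variable $x_n$, and add $\Lambda(x_n-1-x_1)$ to the affine summand. The denominators are now $1,x_1,\dots,x_n$. Let $P=\{x:x_n\ge1+x_1\}$.

On $\partial P$ we recover the original function. For large $\Lambda$, the derivative with respect to $x_n$ is positive near the $D_{n-1}$ strict local minimum points on $\partial P$. These points are therefore strict local minimum points on $H\cap P$. □

## 5 Sum of an arbitrary number of linear ratios

A linear ratio is a limit of logarithmic terms:

$$\frac m\ell=\lim_{\varepsilon\to0}\frac{\log|\ell+\varepsilon m|-\log|\ell|}{\varepsilon}.$$

Accordingly, the upper bound below is a limiting form of the count of critical points for $2k$ hyperplanes in [5, 9, 11]. For $n=k-1$ the same number occurs for the power flow equations [1]. We give a short direct proof, which adapts the orthogonality of the vectors attached to distinct critical points in [12].

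In this theorem only, the denominators may take either sign.

**Theorem 5.1** *A sum of $k$ linear ratios has at most $\binom{2k-2}{n}$ nondegenerate critical points in $\{x\in\mathbb R^n:\ell_i(x)\ne0,\ i=1,\dots,k\}$. For $n\le2k-2$ this bound is attained.*

*Proof* Put $r_i=m_i/\ell_i$, $a_i(x)=\nabla r_i(x)$ and $b_i(x)=\nabla\ell_i/\ell_i(x)$. Define the $n\times n$ matrix

$$\Gamma(x,y)=-\sum_{i=1}^k\left(a_i(x)b_i(y)^T+b_i(x)a_i(y)^T\right).$$

Differentiation gives $\Gamma(x,x)=\nabla^2h(x)$. With $t_i=\ell_i(y)/\ell_i(x)$, we have

$$a_i(x)^T(y-x)=t_i\bigl(r_i(y)-r_i(x)\bigr),\qquad b_i(x)^T(y-x)=t_i-1,$$

$$a_i(x)=t_ia_i(y)+t_i\bigl(r_i(y)-r_i(x)\bigr)b_i(y).$$

It follows that

$$(y-x)^T\Gamma(x,y)=\bigl(\nabla h(y)-\nabla h(x)\bigr)^T.\tag{5.1}$$

Let $x^1,\dots,x^N$ be distinct nondegenerate critical points. By (5.1), the $N\times N$ matrix with entries $\det\Gamma(x^p,x^q)$ is diagonal and nonsingular.

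At a critical point, $\sum_i a_i=0$. For critical $x,y$ we may therefore replace $b_i$ by $b_i-b_k$ in $\Gamma(x,y)$ and omit the term $i=k$. This gives $\Gamma(x,y)=A(x)B(y)^T$, where $A$ and $B$ have size $n\times(2k-2)$. By the Cauchy–Binet formula, the matrix of determinants has rank at most $\binom{2k-2}{n}$. The bound follows.

To attain it, we use the roots of a polynomial as coordinates. Let $p_x(z)=z^n+x_1z^{n-1}+\dots+x_n$, with roots $z_1,\dots,z_n$. For distinct real numbers $\theta_i$ and real numbers $c_i$,

$$h(x)=\sum_{i=1}^kc_i\frac{p_x'(\theta_i)}{p_x(\theta_i)}=\sum_{j=1}^ng(z_j),\qquad g(z)=\sum_{i=1}^k\frac{c_i}{\theta_i-z}.\tag{5.2}$$

The first expression is a sum of $k$ linear ratios in $x$. Distinct real roots are local coordinates. Hence every set of $n$ distinct nondegenerate real critical points of $g$ gives a nondegenerate critical point of $h$.

Take $\theta_i=i$, $c_1=1$ and $c_2=\dots=c_k=-\varepsilon$, with $\varepsilon>0$ small. For $i=2,\dots,k$, the derivative $g'$ is positive at $i\pm1/3$ and tends to $-\infty$ at $i$. It therefore has $2k-2$ distinct real zeros. They are simple, since the numerator of $g'$ has degree at most $2k-2$. □

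It remains to collect the results.

*Proof of Theorem 2.1* Part i) is Corollary 3.1.

Any $N$ strict local minimum points have pairwise disjoint wells. Lemma 2.1 and Theorem 5.1 then give $N\le\binom{2k-2}{n}$.

Ratios with zero numerator and denominator $1$ can always be added. So Theorem 4.1 gives $M(k,n)\ge3^{(n-1)/3}$ for $k\ge n+2$.

For the other lower bound, let $\theta_i=k+i$ and consider

$$\frac{\prod_{j=1}^{\lfloor k/2\rfloor}(z-j)^2}{\prod_{i=1}^k(\theta_i-z)}.$$

Up to an additive constant, this is a function $g$ as in (5.2). It has nondegenerate local minima at $1,\dots,\lfloor k/2\rfloor$. Each choice of $n$ of these numbers as the roots of $p_x$ gives a strict local minimum point of $h$. This point belongs to $H$, because all the roots are smaller than every $\theta_i$.

Finally, $\binom{2k-2}{n}\le(2ek/n)^n$. For $k\le8n$, the quantity $n\log(2k/n)$ has order $n$, and the first lower bound suffices. For $k>8n$, the second lower bound is at least $(k/(3n))^n\ge(2k/n)^{n/3}$. This gives the stated order of $\log M(k,n)$. □

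**Remark 5.1** The transition between $n+1$ and $n+2$ ratios is exact, but we have not determined the base of the exponential growth of $M(n+2,n)$. Our bounds place it between $3^{1/3}$ and $4$. The construction also uses coefficients of widely different sizes, and we claim no polynomial bound on their length.

## 6 Examples

The first example shows that Theorem 3.1 cannot be strengthened to say that a local minimum is global, as it is for two ratios. Nor can the second-order condition in (3.1) be dropped.

**Example 6.1** On the open positive quadrant, let

$$h(x_1,x_2)=x_1+x_2+\frac{4-x_2}{4x_1}+\frac{4-x_1}{4x_2}.$$

The denominators $1,4x_1,4x_2$ are independent. At $(1,1)$ the gradient vanishes and the Hessian matrix is $\frac12\begin{pmatrix}3&1\\1&3\end{pmatrix}$. By Theorem 3.1, this is the only local minimum point. It is not global, since

$$h(t,1/t)=2(t+t^{-1})-\tfrac14(t^2+t^{-2})\longrightarrow-\infty\qquad(t\to\infty).$$

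The points $(2\pm\sqrt3,\,2\mp\sqrt3)$ are also critical. By Remark 2.1, they belong to no domain of pseudoconvexity.

The second example displays the transition in the plane with small integer coefficients.

**Example 6.2** On $H=\{(x_1,x_2):x_1>-1,\ x_2>0\}$, consider the sum of four ratios

$$h(x_1,x_2)=7x_2+\frac{7x_1}{x_2}-\frac{20x_1}{x_1+1}-\frac{120x_1}{x_1+36}.$$

For $x_1>0$ it can be written as

$$h(x_1,x_2)=\frac{7(x_2-\sqrt{x_1})^2}{x_2}+\frac{14\sqrt{x_1}\,(\sqrt{x_1}-2)^2(\sqrt{x_1}-3)^2}{(x_1+1)(x_1+36)}.$$

Hence $(4,2)$ and $(9,3)$ are nondegenerate local minimum points, and they lie in different maximal domains of pseudoconvexity. By Corollary 3.1, no sum of three linear ratios in the plane has two such points.
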